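# Near-Optimal Tradeoffs Between Margin and Average Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olfat and Aswani justified average margin regularization with a bound that mixes the margin error and the average margin of a classifier. The complexity term of that bound does not decrease as the average margin grows. We prove a bound in which it does. For kernel classifiers, the usual complexity $1/\gamma^2$ is replaced by a quantity that can vanish as the average margin approaches its maximum, at the price of a new cube-root term. A lower bound shows that both terms are necessary, which determines the worst-case generalization gap up to logarithms. The result can be polynomially smaller than the optimal margin-only bound, and than the bounds given by data-dependent priors or stability. For arbitrary classes, we also sharpen the original inequality to its optimal leading constant.

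## I. INTRODUCTION

Margin bounds judge a classifier by the training points near its decision boundary. Olfat and Aswani [1] argued that the remaining points should also count, through the average margin $J(h)$. For a class $\mathcal H$ bounded by $c$, they bound the error $\mathcal L(h)$ with probability $1-2\delta$ by

$$
\zeta\Big(1-\frac{J(h)}c\Big)+(1-\zeta)K_\gamma(h)+\frac{4\mathcal R_n(\mathcal H)}\gamma+\sqrt{\frac{\log\log_2(4c/\gamma)}n}+\sqrt{\frac{\log(1/\delta)}{2n}},\tag{1}
$$

where $K_\gamma$ is the margin error, $\gamma\in(0,c]$, and $\zeta\in[0,1]$. This expression is affine in $\zeta$, and its complexity term does not involve $J(h)$. It leaves open how much a large average margin reduces the gap between training and test error.

This paper has three parts. First, we strengthen (1) for every class, and show that without further structure the average margin cannot reduce the complexity term.

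Second, we show that for the unit ball of a kernel space it can. Let $J_*$ be the largest average margin on the ball, and for $\zeta\ge0$ put

$$
D=\frac{(1-\zeta)^2+2\zeta\,(1-J(h)/J_*)}{\gamma^2},\qquad \tau=\frac{\zeta}{n\gamma J_*}.\tag{2}
$$

Our main result, Theorem 2, implies that at any fixed confidence level

$$
\mathcal L(h)\le K_\gamma(h)+\tilde O\bigg(\sqrt{\frac{1+D}n}+\Big(\frac{\tau(1+D)}n\Big)^{1/3}\bigg)\tag{3}
$$

for all $h,\gamma,\zeta$ with $\tau\lesssim\log^{-3/2}n$. The choice $\zeta=0$ gives the classical $D=1/\gamma^2$, while $\zeta=J(h)/J_*$ gives $D=(1-J(h)^2/J_*^2)/\gamma^2$.

Third, we prove that (3) is optimal in $D$, $\tau$ and $n$ up to logarithms, as is the restriction on $\tau$.

### A. Margin Bounds

Inequality (1) descends from the Rademacher bounds of [2], [3]. For halfspaces, Larsen and Schalburg [4] bounded the gap at fixed confidence by a constant times

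$$
\sqrt{K_\gamma\log(e/K_\gamma)/(\gamma^2n)}+\log(e\gamma^2n)/(\gamma^2n).
$$

This matches the lower bound of [5], so any further gain must use more information about the classifier. Hanneke and Kontorovich [6] remove the logarithm for the hard-margin SVM. Gao and Zhou [7] use the average margin in bounds for voting classifiers.

### B. Data-Dependent Centers

The maximizer of the average margin is the kernel mean classifier [8]. Its distribution-free analysis goes back to Devroye and Wagner [9]. The closest work to ours is that of Parrado-Hernández et al. [10], who center a PAC-Bayes prior at the expected label-weighted feature vector. The idea of measuring complexity from this center is theirs. Related bounds for stable algorithms and stable hypothesis sets appear in [11]–[13]. In our notation, these methods pay at least order $\tau$ because the center is estimated from the sample. We replace that price by the cube-root term in (3).

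### C. Outline

Section II fixes notation, and Section III proves the upper bounds. Section IV compares them with earlier bounds and proves the lower bounds.

## II. NOTATION AND SETUP

The data $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d., with $y_i\in\{\pm1\}$ and $n\ge2$. Ties count as errors:

$$
\mathcal L(h)=\mathbb P(yh(x)\le0),\quad K_\gamma(h)=\tfrac1n\#\{i:y_ih(x_i)\le\gamma\},\quad J(h)=\tfrac1n\textstyle\sum_iy_ih(x_i).
$$

With independent uniform signs $\sigma_i$, let $\mathcal R_n(\mathcal H)=\mathbb E\sup_{h}\frac1n\sum_i\sigma_ih(x_i)$. Suprema are assumed measurable.

Let $k$ be a positive semidefinite kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal F$. Put $\hat m=\frac1n\sum_iy_ik(x_i,\cdot)$. Then $J(h)=\langle h,\hat m\rangle$ on $\mathcal F$, and $J_*=\|\hat m\|$. If $J_*=0$, we allow only $\zeta=0$ in (2), with $D=1/\gamma^2$ and $\tau=0$.

Write $N=2n$ and $\Lambda=\log(4N)$. The letter $C$ denotes universal constants that may change between lines, and $c_0>0$ is a sufficiently small universal constant. Our bounds use the function

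$$
\Psi(K,\epsilon,\tau)=\sqrt{K\epsilon}+\epsilon+\Lambda^{3/2}\min\{(\tau\epsilon)^{1/3},\ \tau K\},
$$

which is nondecreasing in each argument.

## III. A NEW GENERALIZATION BOUND

We begin with arbitrary classes. We then prove a concentration inequality for margins that depend on the sample through a kernel. It lets us add a multiple of $\hat m$ to any class at small cost, and the SVM bound follows as a special case.

### A. Arbitrary Classes

Let $A_\gamma(h)$ be the sample average of $\min\{1,(1-yh(x)/\gamma)_+\}$.

**Proposition 1.** *Suppose $0<\mathcal R_n(\mathcal H)<\infty$. Put $\rho=2\mathcal R_n(\mathcal H)/\gamma$ and $\rho_0=\sqrt{(\log2)/(2n)}$. With probability at least $1-2\delta$, all $h\in\mathcal H$ and $\gamma>0$ satisfy*

$$
\mathcal L(h)\le A_\gamma(h)+\rho+\sqrt{\rho\rho_0}+\rho_0+\sqrt{\log(1/\delta)/(2n)}.
$$

*Proof.* For fixed $\gamma$, the bound $\mathcal L\le A_\gamma+\rho+\sqrt{\log(1/\delta)/(2n)}$ holds throughout $\mathcal H$ with probability $1-\delta$ [14, Thm. 5.8]. Apply it at each $\gamma_j=2\mathcal R_n/((j+1)\rho_0)$, $j\ge0$, with failure probability $2^{-j}\delta$.

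Given $\gamma$, take $j=\lfloor\rho/\rho_0\rfloor$. Then $\gamma_j\le\gamma$, so $A_{\gamma_j}\le A_\gamma$. Also $2\mathcal R_n/\gamma_j\le\rho+\rho_0$, and the confidence term grows by at most $\sqrt j\rho_0\le\sqrt{\rho\rho_0}$. ∎

We have $A_\gamma\le K_\gamma$, $A_c\le1-J/c$, and $\rho+\sqrt{\rho\rho_0}+\rho_0<2\rho+\sqrt{(\log2)/n}$. Averaging Proposition 1 at margins $c$ and $\gamma$ therefore gives a strictly smaller bound than (1).

The leading term $\rho$ cannot be reduced, even for a maximizer of $J$. Let $y=1$ and let $x$ be uniform on $[0,1]$. Let $\mathcal H$ consist of the functions equal to $c$ outside $[0,p]$, to $\gamma$ on a finite subset of $[0,p]$, and to zero elsewhere. Then $\mathcal R_n=p\gamma/2$, and every maximizer of $J$ has $A_\gamma=0$ and $\mathcal L=p=\rho$.

### B. Concentration for Sample-Dependent Margins

In this subsection, $G$ is a fixed positive semidefinite $N\times N$ matrix with $G_{ii}\le\alpha\le2c_0\Lambda^{-3/2}$. Let $U=G^{1/2}$ have columns $u_i$, so that $\|u_i\|^2\le\alpha\le1$. Fix $b\in\mathbb R^N$, let $\sigma$ be uniform on $\{\pm1\}^N$, and define

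$$
w(\sigma)=b+G\sigma,\qquad d_i(\sigma)=1+|w_i(\sigma)|.
$$

Later, $\sigma_i=1$ will mark a training point, $\sigma_i=-1$ a test point, and $w_i$ will be a rescaled margin.

The plan is to control overfitting by counting the sign patterns that agree with the margins they produce. There are few such patterns because the points near the threshold are concentrated in few directions. To show this we need a small-ball estimate, whose proof adapts the Fourier and Brascamp–Lieb method of [15], [16].

**Lemma 1.** *Let $T\subseteq[N]$ have size $t$, and suppose $V=(G^2)_{TT}$ is invertible. For every $v\in\mathbb R^T$,*

$$
\mathbb P(\|(G\sigma)_T-v\|_\infty\le1)\le7^t/\sqrt{\det V}.
$$

*Proof.* Let $U_T$ consist of the columns indexed by $T$. Put $g_j=U_T^{\mathsf T}u_j$, discarding zero vectors. Then $(G\sigma)_T=\sum_j\sigma_jg_j$ and $V=\sum_jg_jg_j^{\mathsf T}$. The numbers $c_j=g_j^{\mathsf T}V^{-1}g_j$ sum to $t$. Set

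$$
W=\sum_jc_ju_ju_j^{\mathsf T},\qquad B=\mathrm{Id}+U_T^{\mathsf T}WU_T=\mathrm{Id}+\sum_jc_jg_jg_j^{\mathsf T}.
$$

The singular values $s_i$ of $W^{1/2}U_T$ sum to at most $\|W^{1/2}\|_F\|U_T\|_F\le t$. Hence $\sqrt{\det B}\le\prod_i(1+s_i)\le2^t$.

The indicator of $\|z\|_\infty\le1$ is at most $e^{t/2}e^{-z^{\mathsf T}B^{-1}z/2}$. By Fourier inversion, the probability is therefore at most

$$
\Big(\frac{2\sqrt e}{\sqrt{2\pi}}\Big)^t\int_{\mathbb R^t}\prod_j|\cos(\theta^{\mathsf T}g_j)|\,e^{-c_j(\theta^{\mathsf T}g_j)^2/2}\,d\theta.\tag{4}
$$

The geometric Brascamp–Lieb inequality [15] states that

$$
\int\prod_jf_j(\phi^{\mathsf T}a_j)^{c_j}d\phi\le\prod_j\Big(\int f_j\Big)^{c_j}
$$

for $f_j\ge0$ and unit vectors $a_j$ with $\sum_jc_ja_ja_j^{\mathsf T}=\mathrm{Id}$. Apply it with $\phi=V^{1/2}\theta$, $a_j=V^{-1/2}g_j/\sqrt{c_j}$, and

$$
f_j(s)=|\cos(\sqrt{c_j}s)|^{1/c_j}e^{-c_js^2/2}.
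$$

For $|s|\le\pi/2$ we have $\cos s\le e^{-s^2/2}$ and $\sum_{l\in\mathbb Z}e^{-(s+\pi l)^2/2}\le2$. These give $\int f_j\le2\sqrt{2\pi}$. So (4) is at most $(4\sqrt e)^t/\sqrt{\det V}$. ∎

**Lemma 2.** *For $\nu>0$, let $r_\nu(\sigma)$ count the eigenvalues above $2\nu$ of $M(\sigma)=\sum_iu_iu_i^{\mathsf T}/d_i(\sigma)$. For every integer $t\ge1$,*

$$
\mathbb P(r_\nu\ge t)\le\Big(\frac{C\Lambda N\sqrt\alpha}{t\,\nu^{3/2}}\Big)^t.
$$

*Proof.* Obtain $G'$ from $G$ by setting all eigenvalues at most $\nu$ to zero. Then $G\preceq G'+\nu\,\mathrm{Id}$, $G^2\succeq\nu G'$, and $G'_{ii}\le\alpha$.

Let $\Delta=\mathrm{diag}(d_i^{-1/2})$. The matrices $M$ and $\Delta G\Delta$ have the same nonzero eigenvalues. If $r_\nu\ge t$, then $\Delta G'\Delta$ has $t$ eigenvalues above $\nu$. Its principal minors of order $t$ then satisfy

$$
\sum_{|T|=t}\det(G'_{TT})\prod_{i\in T}d_i^{-1}\ge\nu^t.\tag{5}
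$$

Each $w_i$ lies in $[b_i-N,b_i+N]$, which meets at most $2N+1$ intervals $[l,l+1)$ with $l\in\mathbb Z$. The suprema of $1/(1+|s|)$ over these intervals sum to at most $C\Lambda$. When $\det G'_{TT}>0$, applying Lemma 1 to each product of such intervals gives

$$
\mathbb E\prod_{i\in T}d_i^{-1}\le\frac{(C\Lambda)^t}{\sqrt{\det (G^2)_{TT}}}\le\frac{(C\Lambda)^t}{\sqrt{\nu^t\det G'_{TT}}}.
$$

Hadamard's inequality gives $\det G'_{TT}\le\alpha^t$. Each summand in (5) thus has expectation at most $(C\Lambda\sqrt{\alpha/\nu})^t$. There are at most $(eN/t)^t$ summands, and Markov's inequality completes the proof. ∎

For $I\subseteq[N]$, call $\sigma$ **$I$-stable** if $\sigma_iw_i(\sigma)\ge1$ for all $i\in I$. Part (b) below uses the halving technique for kernel coresets [17].

**Lemma 3.** *Fix $I$ and the signs outside $I$.*

*(a) At most $e^{Cr\Lambda}$ of the $I$-stable vectors $\sigma$ admit an orthogonal projection $\Pi$, which may depend on $\sigma$, with $\dim\ker\Pi\le r$ and*

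$$
\Big\|\sum_{i\in I}\Pi u_iu_i^{\mathsf T}\Pi/d_i(\sigma)\Big\|\le\frac1{128}.\tag{6}
$$

*(b) At most $\exp(C\Lambda^{3/2}\alpha p)$ of the $I$-stable vectors have $p$ or fewer negative signs in $I$.*

*Proof.* (a) Let $\sigma\ne\sigma'$ be stable, and put $z=\sigma'-\sigma$. Then

$$
\|Uz\|^2=z^{\mathsf T}(w(\sigma')-w(\sigma))=2\sum_{i:z_i\ne0}\big(|w_i(\sigma')|+|w_i(\sigma)|\big)\ge\frac12\sum_iz_i^2d_i(\sigma).
$$

In particular, $2\le\|Uz\|\le2N$. If $\sigma$ satisfies (6), we also get

$$
\|\Pi Uz\|^2\le\frac1{128}\sum_iz_i^2d_i(\sigma)\le\frac1{64}\|Uz\|^2.\tag{7}
$$

Let $\mathcal S$ be the set of points $U\sigma$ being counted. Consider its intersection with a ball of radius $s$ centered at one of them, and let $\Pi$ be the projection belonging to that center. By (7), the $\Pi$-components of two points in this intersection differ by at most $s/4$. If the points are more than $s/2$ apart, their components in $\ker\Pi$ are therefore more than $s/4$ apart.

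Comparing volumes in $\ker\Pi$, a maximal $s/2$-separated subset has at most $9^r$ points. So the intersection is covered by $9^r$ balls of radius $s/2$ with centers in $\mathcal S$. Start from radius $2N$ and repeat this $\lceil\log_2(2N)\rceil$ times. Each final ball contains only one point of $\mathcal S$, which proves (a).

(b) If $\alpha=0$, there is at most one stable vector, so assume $\alpha>0$. Banaszczyk's theorem [18] states that any vectors of norm at most $1/5$ have a signed sum in any given convex body of Gaussian measure at least $1/2$. In the span of the $u_j$, the body $\{z:\max_j|u_j^{\mathsf T}z|\le\sqrt{2\alpha\Lambda}\}$ has measure at least $1-2Ne^{-\Lambda}=1/2$.

Apply the theorem to the vectors $u_i/(5\sqrt\alpha)$, $i\in T$, and keep the smaller sign class. This shows that every set $T$ has a subset $T_1$ with $|T_1|\le|T|/2$ and

$$
\|G(\mathbf 1_T-2\cdot\mathbf 1_{T_1})\|_\infty\le\kappa:=5\alpha\sqrt{2\Lambda}\le1/2.
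$$

Choose the integer $q\ge0$ with $1/2<2^{q+1}\kappa\le1$. Halving $q$ times gives a set $T_q$ with

$$
|T_q|\le4\kappa|T|,\qquad\|G(\mathbf 1_T-2^q\mathbf 1_{T_q})\|_\infty\le(2^q-1)\kappa<1/2.
$$

Take $T=\{i\in I:\sigma_i=-1\}$. Two stable vectors with the same $T_q$ satisfy $\|w(\sigma)-w(\sigma')\|_\infty<2$, so they coincide. There are at most $(N+1)^{4\kappa p}$ choices of $T_q$. ∎

We now turn these counts into a tail bound. Define

$$
P_+=\#\{i:\sigma_i=-1,\ w_i\le-1\},\qquad P_-=\#\{i:\sigma_i=1,\ w_i<1\}.
$$

**Lemma 4.** *For $\omega\ge\Lambda$, with probability at least $1-N^3e^{-\omega}$,*

$$
P_+/n\le P_-/n+C\,\Psi(P_-/n,\ \Lambda\omega/n,\ \alpha).
$$

*Proof.* Let $X_i$ be $1$ on the indices counted by $P_+$, $-1$ on those counted by $P_-$, and zero otherwise. Then

$$
1+X_i=\mathbf 1(\sigma_i=-1)+\mathbf 1(\sigma_iw_i\ge1).\tag{8}
$$

*Step 1: a moment bound.* Fix $\eta\in\{1/2,1/3,\dots,1/N\}$, and let $I$ contain each index independently with probability $\eta$. Then

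$$
\prod_i(1+\eta X_i)=\mathbb E_I\prod_{i\in I}(1+X_i).
$$

For fixed $\sigma$, tilt the law of $I$ by the weight $\prod_{i\in I}(1+X_i)$. The inclusions remain independent, with probabilities $\eta(1+X_i)/(1+\eta X_i)\le2\eta$.

Suppose we have a set $\mathcal E$ of sign vectors, and a notion of $I$ being *good* for $\sigma$, with these properties:

1. For each $\sigma\in\mathcal E$, the tilted set $I$ is good with probability at least $1/2$.
2. For all $I'\subseteq I$ and all fixed signs outside $I'$, at most $B$ vectors $\sigma\in\mathcal E$ are $I'$-stable and have $I$ good.

We claim that

$$
\mathbb E_\sigma\Big[\mathbf 1_{\mathcal E}\prod_i(1+\eta X_i)\Big]\le2\,\mathbb E_I\mathbb E_\sigma\Big[\mathbf 1_{\mathcal E}\mathbf 1(I\text{ good})\prod_{i\in I}(1+X_i)\Big]\le2B.\tag{9}
$$

The first inequality is property 1. For the second, condition on $I$ and on the signs outside it, and expand the product using (8). There is one term for each $I'\subseteq I$. It indicates that $\sigma$ is $I'$-stable and equals $-1$ on $I\setminus I'$. By property 2, each of these $2^{|I|}$ terms contributes at most $B2^{-|I|}$.

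Now use Markov's inequality, and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. Outside an event of probability $2e^{-\omega}$, membership in $\mathcal E$ implies

$$
P_+-P_-\le\eta(P_++P_-)+(\omega+\log B)/\eta.\tag{10}
$$

*Step 2: two choices of $\mathcal E$.* First, let $\nu=1/(4000\eta)$ and $r=\lceil\omega+C\Lambda N\eta^{3/2}\sqrt\alpha\rceil$. Take $\mathcal E=\{r_\nu\le r\}$. By Lemma 2, its complement has probability at most $e^{-\omega}$.

Let $\Pi$ project onto the eigenspaces of $M(\sigma)$ with eigenvalue at most $2\nu$, and call $I$ good if (6) holds. The matrix Chernoff inequality [19] concerns a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\alpha$. If the mean of the sum has norm at most $m$, then its norm exceeds $s\ge m$ with probability at most $N(em/s)^{s/\alpha}$.

Under the tilted law we may take $m=4\eta\nu=1/1000$ and $s=1/128$. So (6) fails with probability at most $Ne^{-1/(128\alpha)}\le1/2$, and never if $\alpha=0$. Since (6) passes to subsets of $I$, Lemma 3(a) gives property 2 with $\log B=Cr\Lambda$.

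Second, for each $p\in\{0,\dots,N\}$ take $\mathcal E=\{P_+=p\}$. Call $I$ good if it contains at most $4\eta p$ indices with $X_i=1$. Property 1 follows from Markov's inequality. If $\sigma$ is $I'$-stable, every $i\in I'$ with $\sigma_i=-1$ has $X_i=1$. Hence Lemma 3(b) gives property 2 with $\log B=C\Lambda^{3/2}\alpha\eta p$.

The total failure probability is at most $(N-1)(2N+5)e^{-\omega}\le N^3e^{-\omega}$. Outside these events, every $\eta$ in the grid satisfies

$$
P_+-P_-\le\eta(P_++P_-)+\frac{C\Lambda\omega}\eta+C\min\{\Lambda^2N\sqrt{\eta\alpha},\ \Lambda^{3/2}\alpha P_+\}.\tag{11}
$$

*Step 3: choosing $\eta$.* The constants in (11) do not depend on $c_0$, so we may assume $C\Lambda^{3/2}\alpha\le1/4$. Taking $\eta=1/4$ gives

$$
P_+\le\tfrac52P_-+C\Lambda\omega.\tag{12}
$$

Define

$$
\eta_1=\min\Big\{\frac12,\sqrt{\frac{\Lambda\omega}{P_++P_-}}\Big\},\qquad\eta_2=\min\Big\{\eta_1,\Big(\frac{\omega}{\Lambda N\sqrt\alpha}\Big)^{2/3}\Big\}.
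$$

Both are at least $1/N$, so each is within a factor two of a grid point. Use $\eta_1$ with the second entry of the minimum in (11), and $\eta_2$ with the first. Together with (12), this yields

$$
P_+-P_-\le C\Big(\sqrt{P_-\Lambda\omega}+\Lambda\omega+\min\{(\Lambda^5N^2\alpha\omega)^{1/3},\ \Lambda^{3/2}\alpha P_-\}\Big).
$$

Dividing by $n$ proves the lemma. ∎

### C. Adding the Average Margin Direction to Any Class

**Theorem 1.** *Fix $\gamma>0$ and a class $\mathcal G$ of real functions of $(x,y)$. Suppose that on any $2n$ points, $\mathcal G$ has a sup-norm $\gamma/8$-cover of size at most $\mathcal N$. Put $\epsilon=\Lambda(\Lambda+\log(\mathcal N/\delta))/n$.*

*With probability at least $1-\delta$, every function*

$$
f(x,y)=g(x,y)+\tau\gamma n\,y\,\hat m(x),\qquad g\in\mathcal G,\quad0\le\tau\le c_0\Lambda^{-3/2},
$$

*satisfies $\mathbb P(f\le0)\le K+C\Psi(K,\epsilon,\tau)$, where $K=\frac1n\#\{i:f(x_i,y_i)\le\gamma\}$.*

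*Proof.* Draw $N$ i.i.d. points. Choose a uniformly random half for training, and use the rest for testing. Condition on the points and fix a cover.

Replace $g$ by its nearest cover element, and round $\tau$ down to a multiple $\tau'$ of $1/(8n)$. Since $|\hat m(x)|\le1$, the resulting values $f'_i$ differ from $f_i=f(x_i,y_i)$ by at most $\gamma/4$.

The indicator that point $j$ is used for training is $(1+\sigma_j)/2$. Therefore $w_i=4f_i'/\gamma-2$ has the form $w=b+G\sigma$, with

$$
G_{ij}=2\tau'y_iy_jk(x_i,x_j),\qquad\alpha=2\tau',
$$

and with $b$ determined by $\tau'$ and the cover element. Now $f_i\le0$ implies $w_i\le-1$, and $w_i<1$ implies $f_i\le\gamma$. So there are at most $P_+$ test errors, and $P_-\le nK$.

A random half corresponds to uniform signs conditioned on $\sum_i\sigma_i=0$, an event of probability at least $1/(N+1)$. Apply Lemma 4 with $\omega=C\Lambda+\log(\mathcal N/\delta)$, and take a union bound over the at most $(8n+1)\mathcal N$ rounded choices. With probability at least $1-\delta/2$, every $f$ has test error rate at most $K+C\Psi(K,\epsilon,\tau)$.

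Finally, a binomial variable with mean $m$ is at least $m-1$ with probability at least $1/2$ [20]. Suppose a training sample admits an $f$ whose true error exceeds the last bound by more than $1/n$. Then its test error violates that bound with conditional probability at least $1/2$. Such training samples therefore have probability at most $\delta$. Since $1/n\le\epsilon$, the theorem follows. ∎

### D. Special Case of SVM

**Theorem 2.** *With probability at least $1-\delta$, the following holds for all $h\in\mathcal F$ with $\|h\|\le1$, all $\gamma>0$, and all $\zeta\ge0$ such that $\tau\le c_0\Lambda^{-3/2}$. With $D$ and $\tau$ as in (2),*

$$
\mathcal L(h)\le K_\gamma(h)+C\,\Psi\Big(K_\gamma(h),\ \frac{\Lambda^2(1+D)+\Lambda\log(1/\delta)}n,\ \tau\Big).\tag{13}
$$

*On the same event, (13) holds for every $t\in\mathbb R$ with $\mathbb P(yh(x)\le t)$ in place of $\mathcal L(h)$ and $K_{t+\gamma}$ in place of $K_\gamma$.*

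*Proof.* The claim is trivial for $D>n$, so assume $D\le n$. Put $v=(h-\zeta\hat m/J_*)/\gamma$ and $s=t/\gamma$. Then

$$
\|v\|^2\le\frac{1-2\zeta J(h)/J_*+\zeta^2}{\gamma^2}=D,\qquad\frac{yh(x)-t}\gamma=yv(x)-s+\tau n\,y\,\hat m(x).
$$

We have $|h(x)|/\gamma\le\sqrt n+n\le2n$. Clipping $s$ to $[-3n,3n]$ therefore changes neither side of the claim.

For $j=1,\dots,n$, let

$$
\mathcal G_j=\{yv(x)-s:\ \|v\|^2\le j,\ |s|\le3n\}.
$$

By Zhang's bound [21, Thm. 4], linear functions of norm at most $\sqrt j$ on $N$ points of the unit ball have a sup-norm $1/16$-cover of logarithmic size at most $Cj\log(2jN)$. Adding a grid for $s$ gives a $1/8$-cover of $\mathcal G_j$ with $\log\mathcal N\le Cj\Lambda$.

Apply Theorem 1 to each $\mathcal G_j$, with margin $1$ and failure probability $\delta/n$. The choice $j=\max\{1,\lceil D\rceil\}$ gives the result. ∎

Theorem 2 explains the regularizer of [1]. For a linear SVM without intercept, identify $\hat m$ with $\frac1n\sum_iy_ix_i$. The penalty of [1] is then

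$$
\lambda\|\beta\|^2-\mu\langle\beta,\hat m\rangle=\lambda\Big\|\beta-\frac{\mu}{2\lambda}\hat m\Big\|^2-\frac{\mu^2J_*^2}{4\lambda}.
$$

Take $h=\beta/\|\beta\|$, $\gamma=1/\|\beta\|$ and $\zeta=\mu J_*/(2\lambda\|\beta\|)$. The penalty equals $\lambda D$ plus a term independent of $\beta$, and $\tau=\mu/(2\lambda n)$.

The theorem also covers adversarial error. If $\|x\|_2\le1$ and $h(x)=x^{\mathsf T}\beta$, the error under attacks of size $e$ in any norm is $\mathbb P(yh(x)\le e\|\beta\|_*)$, where $\|\cdot\|_*$ is the dual norm. So (13) controls all attack sizes at once, with no dependence on the dimension.

## IV. TIGHTNESS

### A. Benchmarks

We ignore logarithms in this subsection. At $\zeta=0$, Theorem 2 recovers the bound of [4]. A union bound lets one use the smaller of the two.

Recentering at $\mathbb E\hat m$ as in [10] replaces $D$ by $D+n\tau^2$, because $\|\hat m-\mathbb E\hat m\|$ can be of order $n^{-1/2}$. This gives a gap of $\sqrt\epsilon+\tau$, where $\epsilon=(1+D)/n$. The ramp loss of the center has uniform stability of order $\tau$, which leads to the same term. Our term $(\tau\epsilon)^{1/3}=\tau^{1/3}(\sqrt\epsilon)^{2/3}$ never exceeds $\sqrt\epsilon+\tau$, and it is much smaller when $\tau\gg\sqrt\epsilon$.

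For an illustration, suppose that $J(h)=J_*\asymp n^{-1/3}$, $K_0\asymp1$, and $K_\gamma-K_0\asymp\min\{1,\gamma n^{1/3}\}$ for $\gamma\ge1/n$. Optimizing each bound over $\gamma$ gives the following.

| Method | Bound on $\mathcal L(h)-K_0(h)$ |
|---|---|
| Margin bounds [1], [4] | $n^{-1/12}$ |
| Recentering or stability [10]–[13] | $n^{-1/6}$ |
| Theorem 2 | $n^{-1/3}$ |

### B. Lower Bounds

**Theorem 3.** *Let $p,\tau_0\in(0,1]$ and $6400\le D_0\le np$. There is a distribution with $\|x\|_2=1$ for which the following holds with probability at least $1/2$, using the linear kernel. Some unit-norm $h$, $\gamma\in(0,1)$ and $\zeta\in[0,1]$ satisfy $D\le D_0$, $\tau\le\tau_0$, $\mathcal L(h)=p/2$, and*

$$
\mathcal L(h)-K_\gamma(h)\ge\frac1C\bigg(\sqrt{\frac{pD_0}n}+\Big(\frac{p^2\tau_0D_0}n\Big)^{1/3}\bigg).
$$

*Proof.* Put $A=1/\tau_0$ and

$$
M=\Big\lfloor\tfrac1{25}\max\big\{D_0,\ (D_0\sqrt{np}/A)^{2/3}\big\}\Big\rfloor,\qquad s=\sqrt{np/M}.
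$$

Then $256\le M\le np$, so $s\ge1$. Let $yx$ equal the basis vector $e_0$ with probability $1-p$, and otherwise be uniform on $\{\pm e_1,\dots,\pm e_M\}$.

Write $S=\sum_iy_ix_i$. Set $\beta_j=S_j$ if $|S_j|>A$. Otherwise set $\beta_j=2A\operatorname{sign}(S_j)$, with $\operatorname{sign}(0)=1$. Take

$$
h=\beta/\|\beta\|,\qquad\gamma=A/\|\beta\|,\qquad\zeta=\|S\|/\|\beta\|\le1.
$$

Then $\mathcal L(h)=p/2$ and $\tau\le\tau_0$. Moreover $D=\|\beta-S\|^2/A^2\le4+4Q$, where $Q=\#\{j\ge1:|S_j|\le A\}$.

We first bound $Q$. For $j\ge1$ and $|\theta|\le\pi$, the characteristic function of $S_j$ satisfies

$$
0\le\big(1-\tfrac pM(1-\cos\theta)\big)^n\le e^{-2s^2\theta^2/\pi^2}.
$$

By Fourier inversion, every atom of $S_j$ has mass at most $1/s$. Hence $\mathbb EQ\le3AM/s$, and $Q\le\min\{M,12AM/s\}$ with probability at least $3/4$. According to which entry defines $M$, this gives $4Q\le4D_0/25$ or $4Q\le48D_0/125$. In both cases $D\le D_0$.

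We next bound the gap. If $N_j^\pm$ counts the occurrences of $\pm e_j$, then

$$
Z:=n(\mathcal L(h)-K_\gamma(h))=\frac{np}2-\sum_{j=1}^M\min\{N_j^+,N_j^-\},\qquad\mathbb EZ=\frac M2\,\mathbb E|S_1|.
$$

Since $\mathbb ES_1^2=s^2$ and $\mathbb ES_1^4\le s^2+3s^4\le4s^4$, Hölder's inequality gives $\mathbb E|S_1|\ge s/2$. Thus $\mathbb EZ\ge\sqrt{npM}/4$.

Resampling one observation changes $Z$ by at most $1$, and does so with probability at most $2p$. The Efron–Stein inequality gives $\operatorname{Var}Z\le np$. By Chebyshev's inequality, $Z\ge\sqrt{npM}/8$ with probability at least $1-64/M\ge3/4$. Intersecting the two events and substituting $M$ completes the proof. ∎

With $p=1$, Theorem 3 matches (3). It also matches the finer bound (13), up to logarithms, for every $p$ with $p\tau_0^2\le D_0/n$.

The restriction on $\tau$ is necessary up to its logarithm. Let $yx$ be uniform on $\{\pm e_j:1\le j\le n^2\}$. With probability at least $1/2$, the observations occupy distinct coordinates. Then $h=\hat m/J_*$ has every training margin equal to $J_*=n^{-1/2}$. For $\zeta=1$ and any $\tau>1$, we get $K_\gamma(h)=D=0$, although $\mathcal L(h)\ge1/2$.

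## V. CONCLUSION

For kernel classifiers, a large average margin lowers the complexity from $1/\gamma^2$ to $D$. At fixed confidence, the worst-case generalization gap is

$$
\sqrt{(1+D)/n}+(\tau(1+D)/n)^{1/3}
$$

up to logarithms, and $D$ is the quantity that average margin regularization penalizes.

Two questions remain open. We have not optimized the logarithms, and at $\zeta=0$ they are worse than those of [4]. Also, when $D/(n\tau^2)\ll K_\gamma\ll1$, our upper and lower bounds depend differently on $K_\gamma$. We conjecture that the term $(K_\gamma^2\tau D/n)^{1/3}$ from Theorem 3 is the correct one there.
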